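# Semiparametric quantile regression with quantile-based asymmetric densities when the index function and the reference density are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijbels, Karim and Verhasselt model a conditional density by a quantile-based asymmetric density whose location and scale are smooth functions of one covariate. Their asymptotic normality theorem requires a known constant index parameter and a known reference density. Both requirements are removed here. For every symmetric unimodal reference density with finite Fisher information for location and scale, a single estimator of the location, scale and index functions is asymptotically normal at each design point, with the inverse Fisher information in its variance. The resulting quantile curves do not cross. They have a Gaussian limit uniformly over levels bounded away from 0 and 1, and nothing is lost to first order by not knowing the reference density. A constant unknown index is estimated efficiently at rate $\sqrt n$, and the limiting variances of the original theorem are then recovered. The local maximum likelihood estimator with unknown index function and known reference density is shown to be asymptotically equivalent to the new estimator. This last result requires that the fitted polynomials, of degree $p$, stay in a compact set and that $nh^{2p+3}$ is bounded, where $h$ is the bandwidth.

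*Keywords:* Adaptive estimation, Asymptotic distribution, Local likelihood, Local polynomial fitting, Two-piece distribution

## 1. Introduction

The conditional quantile $q_\beta(x)$ of a response $Y$ given $X=x$ can be estimated one level at a time by minimizing a localized check loss [2]. Curves obtained in this way may cross, and they share no information across levels. Gijbels, Karim and Verhasselt [1] address both points by taking the conditional density from the quantile-based asymmetric (QBA) family of [3], a parametrization of the two-piece densities [4]. A member of this family is determined by a location $\mu$, a scale $\phi$, an index $\alpha\in(0,1)$ and a symmetric reference density $f$.

The main result of [1] (Theorems 4.1–4.3; we use the numbering of the author version) is the asymptotic normality of local polynomial maximum likelihood estimators of $\mu(x)$, $\ln\phi(x)$ and $q_\beta(x)$. It assumes that $\alpha$ is a known constant and that $f$ is known. In the applications of [1] neither is known. Estimators for an unknown constant $\alpha$ and an unknown function $\alpha(x)$ are proposed there, and their asymptotic theory is listed as an open problem in Section 9.

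The approach was extended to censored responses in [5], again with a specified reference density. General results on multiparameter local likelihood [6, 7] need a log-likelihood that is at least twice differentiable, which generally fails for QBA densities at the mode. Adaptation to an unknown error density was achieved for the regression function in [8], and for the mean and variance functions in [9]. Recently [10] achieved it for the conditional mean with an error law that may depend on the covariate. These are the closest predecessors of our main result, but they do not estimate an index function. For two-piece linear regression with a given base density, see [11].

We prove the following, for a univariate covariate, smooth parameter functions, and a symmetric unimodal $f$ with finite Fisher information for location and scale.

- An estimator that uses neither $f$ nor $\alpha(\cdot)$ is asymptotically normal for all three functions and their derivatives, whenever $h\to0$ and $nh\to\infty$ (Theorem 3.2(i)). No moments, second derivatives of $f$, or log-concavity are needed.
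- The local maximum likelihood estimator of [1] with unknown $\alpha(\cdot)$, which uses $f$, is asymptotically equivalent to it. Here the fit is restricted to a compact set and $nh^{2p+3}=O(1)$ (Theorem 3.2(ii)).
- The estimated quantile process converges on $[\varepsilon,1-\varepsilon]$. Its asymptotic variance never exceeds that of local check loss estimation. If $nh^{2p+3}$ converges, the variance is minimal among estimators that are regular for the same equivalent kernel, even if these use $f$ (Theorems 3.3 and 3.4).
- If $\alpha$ is constant, it is estimated efficiently at rate $\sqrt n$, and the variances in [1] are attained without knowing $\alpha$ or $f$ (Theorem 4.1).

Several tools are borrowed. One-step adaptation with sample splitting is from [12, 13], score estimation through integration by parts from [14, 15], and smoothing of cross-fitted pseudo-responses from [16]. Centring an estimated score with data from outside the smoothing window also appears in [10]. Residual distribution functions in nonparametric regression are studied in [17], and parameter orthogonality in two-piece families in [18]. The treatment of likelihoods through root densities follows [19, 20].

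Two further facts make the construction work. The parameters are Lipschitz stable in Kolmogorov distance even when the reference density is allowed to vary (Lemma S1.1). Moreover, the errors of a crude pilot estimator affect the residual distribution, to first order, only through one scale factor, which can be cancelled (Lemma S1.2).

Section 2 defines the estimators and Section 3 states the main results. Section 4 treats a constant index, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2. Semiparametric conditional quantile estimation

### 2.1. Quantile-based family of asymmetric densities

Let $g=2f$ on $[0,\infty)$, with distribution function $G$, and put $\bar G=1-G$. Replacing $f$ by $cf(c\,\cdot)$ and $\phi$ by $c\phi$ leaves the model unchanged, so we normalize $G(1)=1/2$. Write

$$\theta=(\theta_1,\theta_2,\theta_3)^\top=\Big(\mu,\ \ln\phi,\ \ln\frac{\alpha}{1-\alpha}\Big)^\top,\qquad a=\alpha(1-\alpha),\qquad \sigma=\phi/a,$$

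$$T_\theta(y)=\alpha-\mathbb I(y\le\mu),\qquad r_\theta(y)=T_\theta(y)(y-\mu)/\phi .$$

The QBA density and its distribution function are

$$f_\theta(y)=\frac{g(r_\theta(y))}{\sigma},\qquad 
F_\theta(y)=F_{\theta,G}(y)=\begin{cases}\alpha\bar G(r_\theta(y)),&y\le\mu,\\ 1-(1-\alpha)\bar G(r_\theta(y)),&y>\mu.\end{cases}\tag{1}$$

The $\beta$th quantile is $Q_\beta(\theta)=\mu+\phi\,C_\alpha(\beta)$, where

$$C_\alpha(\beta)=\begin{cases}-(1-\alpha)^{-1}G^{-1}(1-\beta/\alpha),&\beta<\alpha,\\ \alpha^{-1}G^{-1}\big((\beta-\alpha)/(1-\alpha)\big),&\beta\ge\alpha.\end{cases}\tag{2}$$

If $Y\sim F_\theta$, then $T=T_\theta(Y)$ and $R=r_\theta(Y)$ are independent, with $R\sim G$, $\mathbb ET=0$ and $\mathbb ET^2=a$. Let $\psi=-g'/g$, with $\psi=0$ where $g=0$, and put

$$J_l=\mathbb E[R^l\psi^2(R)],\qquad \mathbf J=\begin{pmatrix}J_0&J_1\\J_1&J_2\end{pmatrix},\qquad J_*=J_2-1.$$

In the notation of [1], $J_l=2\gamma_{l+1}$. The score is $\dot\ell_\theta(Y)=\mathbf B(\theta)S$, with

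$$S=\begin{pmatrix}T\psi(R)\\ TR\psi(R)\\ R\psi(R)-1\end{pmatrix},\qquad 
\mathbf B(\theta)=\begin{pmatrix}1/\phi&0&0\\0&0&1\\0&-1&2\alpha-1\end{pmatrix}.$$

Since $\mathbb E[R\psi(R)]=1$, the Fisher information matrix is

$$\mathcal I(\theta)=\mathbf B(\theta)\,\mathrm{diag}(a\mathbf J,J_*)\,\mathbf B(\theta)^\top.\tag{3}$$

It is positive definite. Indeed, $\mathbf J$ is positive definite because $G$ has no atoms, and $J_*=0$ would force $g(r)\propto1/r$ near zero.

We observe an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ in which $Y$ given $X=x$ has density $f_{\theta(x)}$. Thus $q_\beta(x)=Q_\beta(\theta(x))$.

### 2.2. Local polynomial maximum likelihood estimation

Let $X$ take values in $[0,1]$ and fix $x_0\in[0,1]$. Put $U_i=(X_i-x_0)/h$. Let $\mathcal A$ be $[-1,1]$, $[0,1]$ or $[-1,0]$ according as $x_0$ is interior, $0$ or $1$. For $\tau=(\tau_0,\dots,\tau_p)$ with $\tau_v\in\mathbb R^3$, write $\vartheta_\tau(u)=\sum_v\tau_vu^v$.

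Suppose that $f$ is known, and let $K$ be a kernel. Let $\widehat\tau$ be a measurable maximizer of

$$\sum_{i:K(U_i)>0}K(U_i)\ln f_{\vartheta_\tau(U_i)}(Y_i)\qquad\text{subject to }\vartheta_\tau(\mathcal A)\subset\Theta_0,\tag{4}$$

where $\Theta_0$ is a fixed compact convex set. The estimator of the $v$th derivative $\theta^{(v)}(x_0)$ is $\widehat\theta^{(v)}_{\rm ML}(x_0)=v!\,h^{-v}\widehat\tau_v$.

This is the estimator of [1, Section 6.2] with a common degree and the constraint used in [7]. Some constraint is necessary. For $f(s)\propto\{(e+|s|)\ln^3(e+|s|)\}^{-1}$, the criterion tends to infinity when the location equals one of the $Y_i$ in the sum and $\phi\to0$.

### 2.3. Estimation with an unknown reference density

Consider the unobservable responses

$$\xi_i=\theta+\mathcal I(\theta)^{-1}\dot\ell_\theta(Y_i)
=\theta+\mathbf B(\theta)^{-\top}\begin{pmatrix}a^{-1}T_i\,\mathbf J^{-1}(1,R_i)^\top\psi(R_i)\\ \{R_i\psi(R_i)-1\}/J_*\end{pmatrix},\tag{5}$$

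where $\theta=\theta(X_i)$, $T_i=T_\theta(Y_i)$ and $R_i=r_\theta(Y_i)$. They have conditional mean $\theta(X_i)$ and conditional covariance $\mathcal I(\theta(X_i))^{-1}$. We estimate them and then smooth the estimates. Split $\{1,\dots,n\}$ into three fixed sets $I_1,I_2,I_3$ whose sizes differ by at most one.

**Step 1: pilot.** Let $\mathcal G$ be the set of concave distribution functions on $[0,\infty)$ that equal $0$ at $0$ and $1/2$ at $1$. Fix a sequence $(\theta^l,G^l)\in\mathbb R^3\times\mathcal G$ such that the $F_{\theta^l,G^l}$ are dense, in supremum norm, among all such distribution functions. It exists because $C[-\infty,\infty]$ is separable.

Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. For each bin, let $\widehat F$ be the empirical distribution function of the $Y_i$ with $i\in I_1$ and $X_i$ in the bin. On that bin put $\widetilde\theta(x)=\theta^l$, for the first $l$ such that $\|\widehat F-F_{\theta^l,G^l}\|_\infty$ is within $1/n$ of its infimum.

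**Step 2: reference distribution.** Put $\widetilde R_i=r_{\widetilde\theta(X_i)}(Y_i)$ and $\widetilde T_i=T_{\widetilde\theta(X_i)}(Y_i)$. Let $\widetilde G$ be the empirical distribution function of $\{\widetilde R_i:i\in I_2\}$, with $\widetilde G^{-1}(s)=\inf\{r\ge0:\widetilde G(r)\ge s\}$. Define

$$\widehat\rho=\widetilde G^{-1}(1/2),\qquad \widehat G^{-1}=\widetilde G^{-1}/\widehat\rho .$$

**Step 3: scores.** Let $k=\lceil\ln n\rceil$ and $b=(b_1,\dots,b_k)^\top$, where $b_l(r)=\{r/(1+r)\}^{l+2}$. For $R\sim G$ put

$$m=\mathbb E\,b(R),\quad \mathbf V=\mathbb E[b(R)b(R)^\top],\quad \mathbf D=\mathbb E\big[\,b'(R),\ b(R)+Rb'(R)\big],\quad c=\mathbb E[Rb'(R)].$$

Here $\mathbf D$ is $k\times2$. With $\mathbf V_1=\mathbf V+\mathbf I_k/k$ and $\mathbf V_2=\mathbf V_1-mm^\top$, let

$$\mathbf J^{(k)}=\mathbf D^\top\mathbf V_1^{-1}\mathbf D,\quad J_*^{(k)}=c^\top\mathbf V_2^{-1}c,\quad 
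\mathbf A=\mathbf V_1^{-1}\mathbf D(\mathbf J^{(k)})^{-1},\quad \lambda=\mathbf V_2^{-1}c/J_*^{(k)}.\tag{6}$$

Replacing $G$ by $\widetilde G$ in $m$ and in (6) gives $\widehat m$, $\widehat{\mathbf J}$, $\widehat J_*$, $\widehat{\mathbf A}$ and $\widehat\lambda$.

**Step 4: pseudo-responses.** For $i\in I_3$, let $\widetilde a_i$ be the value of $a$ at $\widetilde\theta(X_i)$, and put

$$\widehat\xi_i=\widetilde\theta(X_i)+\mathbf B(\widetilde\theta(X_i))^{-\top}
\begin{pmatrix}\widetilde a_i^{-1}\widetilde T_i\,\widehat{\mathbf A}^\top b(\widetilde R_i)\\ \widehat\lambda^\top\{b(\widetilde R_i)-\widehat m\}+\ln\widehat\rho\end{pmatrix}.\tag{7}$$

Permuting $I_1,I_2,I_3$ cyclically defines $\widehat\xi_i$ for all $i$. We keep $\widehat G^{-1}$, $\widehat{\mathbf J}$ and $\widehat J_*$ from the first arrangement.

**Step 5: smoothing.** Let $z(u)=(1,u,\dots,u^p)^\top$. The local polynomial weights for the $v$th derivative are

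$$w_{iv}=v!\,h^{-v}\Big[\Big\{\sum_jK(U_j)z(U_j)z(U_j)^\top\Big\}^{-1}z(U_i)\Big]_{v+1}K(U_i).$$

The estimators are

$$\widehat\theta^{(v)}(x_0)=\sum_{i=1}^nw_{iv}\widehat\xi_i,\qquad 
\widehat q_\beta(x_0)=\widehat Q_\beta\big(\widehat\theta(x_0)\big),\tag{8}$$

where $\widehat\theta=\widehat\theta^{(0)}$ and $\widehat Q_\beta$ is $Q_\beta$ with $\widehat G^{-1}$ in (2). Since $\widehat q_\beta$ is nondecreasing in $\beta$, the curves do not cross. Undefined quantities, caused for instance by an empty bin or a singular matrix, may be given any value. The proofs show that they occur with probability tending to zero.

## 3. Asymptotic results

Theorem 3.1 shows that the $\widehat\xi_i$ can replace the $\xi_i$ in a linear smoother. The limit laws for the parameter functions (Theorem 3.2) and the quantiles (Theorem 3.3) build on it.

### 3.1. Notations and assumptions

Integrals in $u$ are over $\mathcal A$. Let $\mathbf M=\int Kzz^\top du$, and let $K_{v,p}(u)=v!\,[\mathbf M^{-1}z(u)]_{v+1}K(u)$ be the equivalent kernel. Define

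$$\mathrm{Bias}_v=\sum_iw_{iv}\theta(X_i)-\theta^{(v)}(x_0).$$

In the limit laws below, $\mathcal I$, $\phi$, $\alpha$, $a$ and $\nabla Q_\beta$ are evaluated at $\theta(x_0)$.

**Assumptions.**

**(B1)** The density $f$ is symmetric, absolutely continuous and nonincreasing on $[0,\infty)$, and $J_0+J_2<\infty$.

**(B2)** The density $f_X$ of $X$ is continuous and positive on its support $[0,1]$, and $\theta(\cdot)$ is Lipschitz on $[0,1]$.

**(B3)** The kernel $K$ is a bounded symmetric probability density on $[-1,1]$. The bandwidths are nonrandom, with $h\to0$ and $nh\to\infty$.

**(B4)** The function $\theta(\cdot)$ has $p+1$ continuous derivatives near $x_0$.

**Remark 3.1.** Assumption (B1) is the unimodality and Assumption (A3) of [1], with absolute continuity made explicit. It covers the Laplace, normal, logistic and all Student densities. It also allows compact support and a flat top. Nothing like (A6) or (A7) of [1], which concern second and third derivatives of the log-likelihood, is required. This matters because (A6), read literally, cannot hold. The mixed derivative in $(\theta_1,\theta_2)$ equals $-T\{\psi(R)+R\psi'(R)\}/\phi$, and so cannot be negative everywhere on both sides of $\mu$.

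### 3.2. Asymptotic results for the parameter functions and the conditional quantiles

**Theorem 3.1.** Assume (B1) and (B2). Let $w=(w_1,\dots,w_n)$ be any weights that are functions of $X_1,\dots,X_n$. Then, for the components $j=1,2,3$,

$$\sum_iw_i(\widehat\xi_{ij}-\xi_{ij})=o_P(1)\,\|w\|_2+\mathbb I(j=2)\,O_P(n^{-1/2})\,\|w\|_1 .$$

Moreover $\widehat{\mathbf J}\to\mathbf J$ and $\widehat J_*\to J_*$ in probability, and for every $\varepsilon\in(0,1)$,

$$\sup_{0\le s\le1-\varepsilon}|\widehat G^{-1}(s)-G^{-1}(s)|=O_P(n^{-1/2}).$$

**Theorem 3.2.** Assume (B1)–(B4).

(i) Jointly for $v=0,\dots,p$,

$$\sqrt{nh^{2v+1}}\,\big\{\widehat\theta^{(v)}(x_0)-\theta^{(v)}(x_0)-\mathrm{Bias}_v\big\}\xrightarrow{D}Z_v,$$

where the $Z_v$ are centred and jointly normal, with

$$\mathrm{Cov}(Z_v,Z_{v'})=\frac{\mathcal I^{-1}}{f_X(x_0)}\int K_{v,p}K_{v',p}\,du .$$

Furthermore,

$$\mathrm{Bias}_v=h^{p+1-v}\Big\{\frac{\theta^{(p+1)}(x_0)}{(p+1)!}\int u^{p+1}K_{v,p}(u)\,du+o_P(1)\Big\}.\tag{9}$$

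(ii) If in addition $\theta(x_0)$ is interior to $\Theta_0$ and $nh^{2p+3}=O(1)$, then

$$\sqrt{nh^{2v+1}}\,\big\{\widehat\theta^{(v)}_{\rm ML}(x_0)-\widehat\theta^{(v)}(x_0)\big\}\xrightarrow{P}0,\qquad v=0,\dots,p.$$

In particular, (i) then holds for the local maximum likelihood estimator.

The condition in (ii) includes $h\asymp n^{-1/(2p+3)}$, the order of the optimal bandwidths in [1, Section 5].

For the quantiles, let $r_\beta=r_{\theta(x_0)}(q_\beta(x_0))$ and $\omega_\beta=r_\beta+\bar G(r_\beta)/g(r_\beta)$. Define

$$\Sigma_0(\beta,\beta')=\phi^2\Big\{\frac1{aJ_0}+\frac{C_\alpha(\beta)C_\alpha(\beta')}{J_*}\Big\},$$

$$\Sigma(\beta,\beta')=\Sigma_0(\beta,\beta')+\phi^2\,\frac{(J_0\omega_\beta-J_1)(J_0\omega_{\beta'}-J_1)}{aJ_0\det\mathbf J}.\tag{10}$$

**Theorem 3.3.** Assume (B1)–(B4) and let $0<\varepsilon<1/2$. Put $\mathrm{Bias}(\beta)=Q_\beta(\theta(x_0)+\mathrm{Bias}_0)-q_\beta(x_0)$. The process

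$$\sqrt{nh}\,\{\widehat q_\beta(x_0)-q_\beta(x_0)-\mathrm{Bias}(\beta)\}$$

converges weakly in $\ell^\infty[\varepsilon,1-\varepsilon]$ to a centred Gaussian process with covariance $\Sigma(\beta,\beta')\int K_{0,p}^2du/f_X(x_0)$. Uniformly in these $\beta$, we have $\mathrm{Bias}(\beta)=\nabla Q_\beta^\top\mathrm{Bias}_0+o_P(h^{p+1})$. Moreover,

$$\Sigma(\beta,\beta)\le\frac{\beta(1-\beta)}{f_{\theta(x_0)}^2(q_\beta(x_0))}.\tag{11}$$

Under the conditions of Theorem 3.2(ii), the estimator $Q_\beta(\widehat\theta_{\rm ML}(x_0))$, which uses the true $f$, differs from $\widehat q_\beta(x_0)$ by $o_P((nh)^{-1/2})$ uniformly on $[\varepsilon,1-\varepsilon]$.

**Remark 3.2.** The quantity $\Sigma_0(\beta,\beta)$ is the variance factor in [1, Theorem 4.3]. The last term of (10) is therefore the price of an unknown index function. An unknown reference density costs nothing further. The right side of (11) is the variance factor of local check loss estimation [1, Theorem S1.1]. The biases of the two methods differ in general, so (11) compares variances only.

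### 3.3. Efficiency

Variance at a point can always be traded for bias, so a lower bound must fix the amount of smoothing. For a smooth $\zeta:\mathbb R\to\mathbb R^3$ with compact support in $(-1,1)$, let $P_{n,\zeta}$ be the law of the sample under the parameter function $\theta(x)+(nh)^{-1/2}\zeta((x-x_0)/h)$. Call an estimator $q_n$, which may depend on $f$, *$K_{0,p}$-regular* if

$$\sqrt{nh}\,\{q_n-q_\beta(x_0)\}-\nabla Q_\beta^\top\!\int K_{0,p}\,\zeta\,du$$

has a limit law under $P_{n,\zeta}$ that is the same for all $\zeta$. Here $q_\beta(x_0)$ is the unperturbed value.

**Theorem 3.4.** Assume (B1)–(B4), let $nh^{2p+3}$ have a finite limit, and fix $\beta\in(0,1)$. Then $\widehat q_\beta(x_0)$ is $K_{0,p}$-regular. The limit law of every $K_{0,p}$-regular estimator is the convolution of $\mathcal N\big(0,\Sigma(\beta,\beta)\int K_{0,p}^2du/f_X(x_0)\big)$ with some probability distribution.

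## 4. Estimation of a constant but unknown index parameter

Suppose that $\alpha$ does not depend on $x$. Put $\bar\theta_3=n^{-1}\sum_i\widehat\xi_{i3}$ and $\bar\alpha=1/\{1+\exp(-\bar\theta_3)\}$. The quantity $d_v=\widehat\theta_3^{(v)}(x_0)-\bar\theta_3\mathbb I(v=0)$ now estimates zero, and can be used to reduce the variance of the other two components. Define

$$\check\theta_1^{(v)}=\widehat\theta_1^{(v)}(x_0)-\exp\{\widehat\theta_2(x_0)\}\frac{\widehat J_1}{\widehat J_0}\,d_v,\qquad 
\check\theta_2^{(v)}=\widehat\theta_2^{(v)}(x_0)-(1-2\bar\alpha)\,d_v,$$

and $\check q_\beta(x_0)=\widehat Q_\beta(\check\theta_1^{(0)},\check\theta_2^{(0)},\bar\theta_3)$.

**Theorem 4.1.** Assume (B1), (B2) and that $\alpha$ is constant.

(i) We have

$$\sqrt n(\bar\alpha-\alpha)\xrightarrow{D}\mathcal N\big(0,\ aJ_0/\det\mathbf J\big).$$

This variance is the information bound in the parametric submodel $\theta(x)+(t_1\phi(x),t_2,t_3)^\top$, $t\in\mathbb R^3$, with $f$ known.

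(ii) If also (B3) and (B4) hold, then

$$\sqrt{nh^{2v+1}}\,\big(\check\theta_j^{(v)}-\theta_j^{(v)}(x_0)-\mathrm{Bias}_{v,j}\big)_{j=1,2}\xrightarrow{D}
\mathcal N_2\Big(0,\ \mathrm{diag}\Big(\frac{\phi^2}{aJ_0},\frac1{J_*}\Big)\frac{\int K_{v,p}^2du}{f_X(x_0)}\Big).$$

The weak convergence in Theorem 3.3 holds for $\check q_\beta(x_0)$ with $\Sigma_0$ in place of $\Sigma$.

The variances in (ii) are exactly those of [1, Theorems 4.2 and 4.3] with $p_1=p_2=p$. For odd $p-v$ the leading biases also agree.

## 5. Further discussion

Under (B1)–(B4), the choice of a reference density, which [1] makes from a short list of candidates, can be avoided at no first-order cost.

The results have limits. They concern one covariate, a fixed point $x_0$, and quantile levels bounded away from 0 and 1. They hold for each $f$ satisfying (B1), but uniformity over this class is not claimed. For even $p-v$ at an interior point the integral in (9) vanishes, and we have not expanded $\mathrm{Bias}_v$ further. The maximum likelihood estimator is not covered when $nh^{2p+3}\to\infty$, although estimator (8) is. Finally, the pilot and the basis were chosen to keep the proofs short, and their computation and finite-sample behaviour have not been studied.

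## References

[1] I. Gijbels, R. Karim, A. Verhasselt, Semiparametric quantile regression using family of quantile-based asymmetric densities, Computational Statistics & Data Analysis 157 (2021) 107129.

[2] K. Yu, M. C. Jones, Local linear quantile regression, Journal of the American Statistical Association 93 (1998) 228–237.

[3] I. Gijbels, R. Karim, A. Verhasselt, On quantile-based asymmetric family of distributions: properties and inference, International Statistical Review 87 (2019) 471–504.

[4] C. Fernández, M. F. J. Steel, On Bayesian modeling of fat tails and skewness, Journal of the American Statistical Association 93 (1998) 359–371.

[5] W. B. Ewnetu, I. Gijbels, A. Verhasselt, Two-piece distribution based semi-parametric quantile regression for right censored data, Statistical Papers 65 (2024) 2775–2810.

[6] M. Aerts, G. Claeskens, Local polynomial estimation in multiparameter likelihood models, Journal of the American Statistical Association 92 (1997) 1536–1545.

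[7] D. Kristensen, Y. J. Lee, Local polynomial estimation of time-varying parameters in nonlinear models, arXiv:1904.05209 (2019).

[8] O. Linton, Z. Xiao, A nonparametric regression estimator that adapts to error distribution of unknown form, Econometric Theory 23 (2007) 371–413.

[9] S. Jin, L. Su, Z. Xiao, Adaptive nonparametric regression with conditional heteroskedasticity, Econometric Theory 31 (2015) 1153–1191.

[10] E. H. Young, R. D. Shah, R. J. Samworth, Outrigger local polynomial regression, arXiv:2603.11282 (2026).

[11] Y. She, X. Wu, L. Tao, D. Sinha, Skewed pivot-blend modeling with applications to semicontinuous outcomes, arXiv:2401.04603 (2024).

[12] P. J. Bickel, On adaptive estimation, Annals of Statistics 10 (1982) 647–671.

[13] A. Schick, On asymptotically efficient estimation in semiparametric models, Annals of Statistics 14 (1986) 1139–1151.

[14] D. D. Cox, A penalty method for nonparametric estimation of the logarithmic derivative of a density function, Annals of the Institute of Statistical Mathematics 37 (1985) 271–288.

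[15] W. K. Newey, Adaptive estimation of regression models via moment restrictions, Journal of Econometrics 38 (1988) 301–339.

[16] E. H. Kennedy, Towards optimal doubly robust estimation of heterogeneous causal effects, Electronic Journal of Statistics 17 (2023) 3008–3049.

[17] M. G. Akritas, I. Van Keilegom, Non-parametric estimation of the residual distribution, Scandinavian Journal of Statistics 28 (2001) 549–567.

[18] M. C. Jones, K. Anaya-Izquierdo, On parameter orthogonality in symmetric and skew models, Journal of Statistical Planning and Inference 141 (2011) 758–770.

[19] L. Le Cam, On the assumptions used to prove asymptotic normality of maximum likelihood estimates, Annals of Mathematical Statistics 41 (1970) 802–828.

[20] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[21] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990) 1269–1283.

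---

# SUPPLEMENTARY MATERIAL

## S1. Necessary lemmas

Assumption (B1) is in force throughout. The set $\Theta\subset\mathbb R^3$ is compact and convex, and $C$ denotes constants that do not depend on $n$ or $k$. We write $O_P^*(c_n)$ for $O_P(c_n(\ln n)^C)$.

Since $g$ is monotone and integrable, $rg(r)$ is bounded and tends to zero. Also $g>0$ wherever $G<1$. Since $\int g'^2\le g(0)J_0$, the function $g$ is Hölder continuous of order $1/2$, and so is $f_\theta$, uniformly on $\Theta$.

For $y\ne\mu$, with $r=r_\theta(y)$ and $T=T_\theta(y)$, differentiation in $\theta$ gives

$$\nabla r_\theta=-\mathbf B(\theta)(T,\,Tr,\,r)^\top,\qquad \nabla T_\theta=-\mathbf B(\theta)(0,\,a,\,0)^\top,\tag{S.1}$$

$$\nabla F_\theta(y)=-\mathbf B(\theta)\big(ag(r),\ a\{rg(r)+\bar G(r)\},\ (y-\mu)f_\theta(y)\big)^\top.\tag{S.2}$$

On $\Theta$, the first and second derivatives of $r_\theta(y)$ are bounded by $C(1+r)$ for $y\neq\mu$. The right side of (S.2) is bounded, and continuous across $y=\mu$. Hence $F_\theta(y)$ is continuously differentiable in $(\theta,y)$, and $\|F_\theta-F_{\theta'}\|_\infty\le C|\theta-\theta'|$ on $\Theta$.

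We use two published inequalities. By [21], the Kolmogorov distance between a distribution function and the empirical distribution function of $l$ i.i.d. draws from it exceeds $t$ with probability at most $2\exp(-2lt^2)$. By [20, Theorem 2.14.2], for i.i.d. variables $O_i$ and a class $\mathcal H$ with an envelope of $L^2$-norm at most $\delta$ and $L^2$ bracketing numbers $N_{[\,]}$,

$$\mathbb E\sup_{\varphi\in\mathcal H}\Big|\sum_{i=1}^n\{\varphi(O_i)-\mathbb E\varphi(O_i)\}\Big|\le C\sqrt n\int_0^\delta\sqrt{1+\ln N_{[\,]}(t)}\,dt.\tag{S.3}$$

**Lemma S1.1.** There are $\epsilon_0>0$ and $C$ with the following property. If $\theta\in\Theta$, $\theta'\in\mathbb R^3$, $G^\dagger\in\mathcal G$ and $\epsilon=\|F_{\theta',G^\dagger}-F_{\theta,G}\|_\infty\le\epsilon_0$, then $|\theta'-\theta|\le C\epsilon$.

**Lemma S1.2.** Let $\theta,\theta'\in\Theta$, $\delta=|\theta'-\theta|$, $e=\mathbf B(\theta)^\top(\theta-\theta')$ and $Y\sim F_\theta$. The following hold uniformly in $\theta$ and $\theta'$.

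(i) Uniformly for $r$ in bounded sets, $P(r_{\theta'}(Y)\le r)=G(r)-e_3\,rg(r)+O(\delta^{3/2})$.

(ii) We have
$$\mathbb E[T_{\theta'}(Y)b(r_{\theta'}(Y))]=a\mathbf D(e_1,e_2)^\top+O(k^3\delta^2),\qquad \mathbb E\,b(r_{\theta'}(Y))=m+e_3c+O(k^3\delta^2).$$

(iii) With $r=r_\theta(y)$, the entries of $T_\theta(y)b(r)$, $b(r)$, $b(r)b(r)^\top$, $b'(r)$ and $rb'(r)$ are bounded by $Ck$ and are Lipschitz in $\theta$ with constant $Ck^2$, uniformly in $y$.

**Lemma S1.3.** As $k\to\infty$, we have $\mathbf J^{(k)}\to\mathbf J$, $J_*^{(k)}\to J_*$, and, in $L^2(G)$,

$$\mathbf A^\top b(r)\to\mathbf J^{-1}(1,r)^\top\psi(r),\qquad \lambda^\top\{b(r)-m\}\to\{r\psi(r)-1\}/J_* .$$

For large $k$, $\mathbf A^\top\mathbf D=\mathbf I_2$ and $\lambda^\top c=1$.

**Lemma S1.4.** Let $s_\theta=\sqrt{f_\theta}$. Let $\|\cdot\|$ be the norm of $L^2(dy)$, and let suprema be over $\theta'\in\Theta$ with $|\theta'-\theta|\le\delta$. Uniformly in $\theta\in\Theta$:

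(i) $\big\|\sup|s_{\theta'}-s_\theta|\big\|\le C\delta$;

(ii) $\big\|\sup|s_{\theta'}-s_\theta-\tfrac12(\theta'-\theta)^\top\dot\ell_\theta s_\theta|\big\|=o(\delta)$ as $\delta\to0$;

(iii) $\|s_{\theta'}-s_\theta\|\ge|\theta'-\theta|/C$ for all $\theta'\in\Theta$.

For the last lemma put $N=nh$. Given $\vartheta:\mathcal A\to\mathbb R^3$, let $\mathsf P[\vartheta]$ be the law of the sample when $\theta(X_i)$ is replaced by $\vartheta(U_i)$ for $U_i\in\mathcal A$. For bounded $\zeta,\zeta':\mathcal A\to\mathbb R^3$, and with sums over $U_i\in\mathcal A$, put

$$\Delta_\vartheta(\zeta)=N^{-1/2}\sum_i\zeta(U_i)^\top\dot\ell_{\vartheta(U_i)}(Y_i),\qquad \langle\zeta,\zeta'\rangle=f_X(x_0)\int\zeta^\top\mathcal I\zeta'\,du .$$

**Lemma S1.5.** Assume (B2) and (B3). Let $\vartheta_n\to\theta(x_0)$ uniformly on $\mathcal A$, and let $L=1$ or $L=K$. Under $\mathsf P[\vartheta_n]$,

$$\sum_iL(U_i)\ln\frac{f_{\vartheta_n(U_i)+\zeta(U_i)/\sqrt N}}{f_{\vartheta_n(U_i)}}(Y_i)=\Delta_{\vartheta_n}(L\zeta)-\tfrac12\langle L\zeta,\zeta\rangle+o_P(1).$$

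This holds for every nonrandom uniformly bounded sequence $\zeta=\zeta_n$. It also holds uniformly over polynomials $\zeta$ of degree at most $p$ with coefficients in a bounded set. The laws $\mathsf P[\vartheta_n]$ and $\mathsf P[\vartheta_n+\zeta_n/\sqrt N]$ are mutually contiguous.

## S2. Proof of Theorem 3.1

It suffices to treat the first arrangement of the three sets and the sum over $I_3$.

*The pilot.* Write $Y_i=F_{\theta(X_i)}^{-1}(\upsilon_i)$, with $\upsilon_i$ i.i.d. uniform and independent of the design. Let $D(x)$ be the Kolmogorov statistic of the $\upsilon_i$, $i\in I_1$, in the bin containing $x$. Since $\mathbb I(Y_i\le y)=\mathbb I(\upsilon_i\le F_{\theta(X_i)}(y))$, the Lipschitz properties of $\theta(\cdot)$ and $F_\theta$ give

$$\|\widehat F-F_{\theta(x)}\|_\infty\le D(x)+Cn^{-1/3}.$$

The fitted distribution function is within twice this bound, plus $1/n$, of $F_{\theta(x)}$.

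With probability tending to one, every bin contains at least $n^{2/3}/C$ points of $I_1$. Conditionally on such a design, [21] gives $\mathbb ED^2(x)\le Cn^{-2/3}$, and $\sup_xD(x)\le n^{-1/3}\ln n$ with probability tending to one. By Lemma S1.1, the error $\delta(x)=|\widetilde\theta(x)-\theta(x)|$ therefore satisfies

$$\sup_x\delta(x)=O_P^*(n^{-1/3}),\qquad \int\delta^2f_X\,dx=O_P(n^{-2/3}).\tag{S.4}$$

We may thus assume that $\theta(\cdot)$ and $\widetilde\theta(\cdot)$ take values in a fixed $\Theta$. Put

$$e(x)=\mathbf B(\theta(x))^\top\{\theta(x)-\widetilde\theta(x)\},\qquad \eta=\int e_3f_X\,dx=O_P(n^{-1/3}).$$

*The reference distribution.* Given the observations in $I_1$, the $\widetilde R_i$, $i\in I_2$, are i.i.d. By Jensen's inequality and (S.4), $\int\delta^{3/2}f_X\,dx=O_P(n^{-1/2})$. Lemma S1.2(i), [21] and the Hölder continuity of $g$ now give, uniformly on bounded sets,

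$$\widetilde G(r)=G(r)-\eta\,rg(r)+O_P(n^{-1/2})=G(r\exp(-\eta))+O_P(n^{-1/2}).$$

The function $G^{-1}$ is Lipschitz on compact subsets of $[0,1)$. Hence $\widetilde G^{-1}=\exp(\eta)G^{-1}+O_P(n^{-1/2})$ uniformly on such sets. As $G^{-1}(1/2)=1$, this yields

$$\ln\widehat\rho=\eta+O_P(n^{-1/2}),\tag{S.5}$$

and the assertion on $\widehat G^{-1}$.

*The coefficients.* By Lemma S1.2(iii) and (S.4), replacing $\widetilde R_i$ by $R_i$ changes the empirical versions of $m,\mathbf V,\mathbf D,c$ by $O_P^*(n^{-1/3})$. After this replacement their errors are $O_P^*(n^{-1/2})$, by Chebyshev's inequality. The inverses of $\mathbf V_1,\mathbf V_2$ and of their empirical versions have operator norm at most $k$. By Lemma S1.3, $\mathbf J^{(k)}$ and $J_*^{(k)}$ have invertible limits. So $\mathbf A$ and $\lambda$ are bounded by a power of $k$, and

$$\widehat m-m,\quad \widehat{\mathbf J}-\mathbf J^{(k)},\quad \widehat J_*-J_*^{(k)},\quad \widehat{\mathbf A}-\mathbf A,\quad \widehat\lambda-\lambda,\quad \widehat{\mathbf A}^\top\mathbf D-\mathbf I_2,\quad \widehat\lambda^\top c-1\tag{S.6}$$

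are all $O_P^*(n^{-1/3})$. This proves the consistency of $\widehat{\mathbf J}$ and $\widehat J_*$.

*Cancellation of $\eta$.* We claim that

$$\kappa_n:=\widehat\lambda^\top(m-\widehat m)+\ln\widehat\rho=O_P(n^{-1/2}).\tag{S.7}$$

Let $\widetilde m$ be the conditional mean of $\widehat m$ given the observations in $I_1$. By Lemma S1.2(ii), $\widetilde m=m+\eta c+O_P^*(n^{-2/3})$. By (S.6) it follows that $\widehat\lambda^\top(m-\widetilde m)=-\eta+O_P^*(n^{-2/3})$.

The variable $\lambda^\top\{b(R_i)-m\}$ is bounded in $L^2$ by Lemma S1.3, and it differs from $\lambda^\top\{b(\widetilde R_i)-m\}$ by $O_P^*(n^{-1/3})$ uniformly. The conditional Chebyshev inequality gives $\lambda^\top(\widehat m-\widetilde m)=O_P(n^{-1/2})$. Finally, $(\widehat\lambda-\lambda)^\top(\widehat m-\widetilde m)=O_P^*(n^{-5/6})$. Together with (S.5), these bounds prove (S.7).

*The pseudo-responses.* Let $\mathcal F$ be generated by all $X_i$ and by the $Y_i$ with $i\in I_1\cup I_2$. Let $i\in I_3$. By Lemma S1.2(ii), (S.4) and (S.6), the column vector in (7) has conditional mean

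$$e(X_i)+(0,0,\kappa_n)^\top+O_P^*(n^{-2/3}),$$

uniformly in $i$. Now $\mathbf B(\widetilde\theta)^{-\top}\mathbf B(\theta)^\top=\mathbf I_3+O(|\widetilde\theta-\theta|)$, and $\mathbf B^{-\top}(0,0,1)^\top=(0,1,0)^\top$ at every parameter value. Since $\mathbb E(\xi_i\mid\mathcal F)=\theta(X_i)$, we obtain

$$\max_{i\in I_3}\big|\mathbb E(\widehat\xi_i-\xi_i\mid\mathcal F)-(0,\kappa_n,0)^\top\big|=O_P^*(n^{-2/3}).\tag{S.8}$$

Next replace $\widetilde\theta,\widehat{\mathbf A},\widehat\lambda,\widehat m,\widehat\rho$ in (7) by $\theta,\mathbf A,\lambda,m,1$. By Lemma S1.2(iii) and (S.4)–(S.6), this changes $\widehat\xi_i$ by $O_P^*(n^{-1/3})$, uniformly in $i$ and in the value of $Y_i$. Comparing the result with (5) and using Lemma S1.3 gives

$$\max_{i\in I_3}\mathbb E(|\widehat\xi_i-\xi_i|^2\mid\mathcal F)=o_P(1).\tag{S.9}$$

Given $\mathcal F$, the differences $\widehat\xi_i-\xi_i$, $i\in I_3$, are independent and the weights are fixed. By (S.9), their weighted sum is within $o_P(1)\|w\|_2$ of its conditional mean. By (S.7), the term $\kappa_n$ in (S.8) contributes $O_P(n^{-1/2})\|w\|_1$ to the second component only. The remainder contributes $O_P^*(n^{-2/3})\|w\|_1=o_P(1)\|w\|_2$, because $\|w\|_1\le\sqrt n\|w\|_2$. ∎

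## S3. Proofs of the lemmas

### S3.1. Proof of Lemma S1.1

If the lemma fails, there are $\theta_n\to\theta$ in $\Theta$, $\theta_n'\in\mathbb R^3$ and $G_n\in\mathcal G$ such that $\epsilon_n=\|F_{\theta'_n,G_n}-F_{\theta_n}\|_\infty\to0$ and $|\theta_n'-\theta_n|>n\epsilon_n$. We derive a contradiction by showing that $|\theta_n'-\theta_n|=O(\epsilon_n)$.

For a distribution function $F$ and $t\ge0$ put

$$\Psi_F(\nu,\gamma;t)=(1-\gamma)F(\nu-\gamma t)+\gamma F(\nu+(1-\gamma)t)-\gamma .$$

By (1), this vanishes for all $t$ if $F$ is a QBA distribution function with location $\nu$ and index $\gamma$, whatever its reference distribution. Hence

$$\Psi_{F_{\theta_n}}(\mu_n,\alpha_n;t)=0,\qquad |\Psi_{F_{\theta_n}}(\mu_n',\alpha_n';t)|\le\epsilon_n\qquad(t\ge0).\tag{S.10}$$

*Consistency.* Take any subsequence along which $\mu_n'\to\nu\in[-\infty,\infty]$. The function $F_{\theta_n',G_n}$ is convex to the left of $\mu_n'$ and concave to the right. Its limit $F_\theta$ therefore has the same property at $\nu$. A distribution function cannot be convex or concave on all of $\mathbb R$, so $\nu$ is finite and maximizes $f_\theta$. Also

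$$\alpha_n'=F_{\theta_n',G_n}(\mu_n')\to\gamma:=F_\theta(\nu)\in(0,1).$$

By (S.10), $\Psi_{F_\theta}(\nu,\gamma;t)=0$ for all $t$. Differentiating in $t$ gives $f_\theta(\nu-\gamma t)=f_\theta(\nu+(1-\gamma)t)$. So for $0<s<\max f_\theta$, the interval $\{f_\theta\ge s\}$ equals $[\nu-\gamma t,\nu+(1-\gamma)t]$, where $t$ is its length. By (1) it also equals $[\mu-\alpha t,\mu+(1-\alpha)t]$. Since $f_\theta$ is continuous, different levels give different lengths. Hence $(\nu,\gamma)=(\mu,\alpha)$, and $(\mu_n',\alpha_n')\to(\mu,\alpha)$ along the whole sequence.

*Rate for location and index.* The gradient of $\Psi_{F_\theta}(\nu,\gamma;\sigma r)$ in $(\nu,\gamma)$ at $(\mu,\alpha)$ is

$$\big(g(r)/\sigma,\ -\bar G(r)-rg(r)\big).$$

Choose $r_1$ with $0<g(r_1)<g(0)$. The inequality $\min\{g,g(r_1)\}\ge g\,g(r_1)/g(0)$ is strict near $r_1$, so

$$\bar G(r_1)+r_1g(r_1)=\int_0^\infty\min\{g(r),g(r_1)\}\,dr>\frac{g(r_1)}{g(0)}.$$

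The gradients for $r=0$ and $r=r_1$ are thus linearly independent. For the two fixed values $t=0$ and $t=\sigma r_1$, the Jacobian of $\Psi_{F_{\theta_n}}$ converges to this nonsingular matrix, uniformly on the segment joining $(\mu_n,\alpha_n)$ and $(\mu_n',\alpha_n')$. Then (S.10) gives $|\mu_n'-\mu_n|+|\alpha_n'-\alpha_n|=O(\epsilon_n)$.

*Rate for the scale.* Since $G_n(1)=1/2$, the law $F_{\theta_n}$ gives mass $1/2+O(\epsilon_n)$ to $[\mu_n'-\alpha_n'\sigma_n',\ \mu_n'+(1-\alpha_n')\sigma_n']$. In particular $\sigma_n'$ is bounded. Replacing $(\mu_n',\alpha_n')$ by $(\mu_n,\alpha_n)$ changes this mass by $O(\epsilon_n)$, so $G(\sigma_n'/\sigma_n)=1/2+O(\epsilon_n)$. As $g(1)>0$, we get $\sigma_n'/\sigma_n=1+O(\epsilon_n)$. ∎

### S3.2. Proof of Lemma S1.2

(i) The probability is the $F_\theta$-mass of $[\mu'-\alpha'\sigma'r,\ \mu'+(1-\alpha')\sigma'r]$, an interval of length $\sigma'r$. Its endpoints are within $O(\delta)$ of those of $[\mu-\alpha\sigma r,\ \mu+(1-\alpha)\sigma r]$. The latter interval has mass $G(r)$, and $f_\theta$ takes the same value $g(r)/\sigma$ at both of its endpoints. By Hölder continuity, the probability is

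$$G(r)+(\sigma'-\sigma)rg(r)/\sigma+O(\delta^{3/2}).$$

Since $\nabla\ln\sigma=(0,1,2\alpha-1)^\top$ is the third column of $\mathbf B(\theta)$, we have $(\sigma'-\sigma)/\sigma=-e_3+O(\delta^2)$.

(iii) We have $0\le b_l\le1$, $|b_l'|\le Ck(1+r)^{-2}$ and $|b_l''|\le Ck^2(1+r)^{-3}$. Also $b_l$, $b_l'$ and $b_l''$ vanish at $0$. The listed functions are therefore continuous in $\theta$ across $\mu=y$. The bounds follow from the chain rule and $|\nabla r_\theta|\le C(1+r)$.

(ii) By the same facts, $b_l(r_\theta(y))$ and $T_\theta(y)b_l(r_\theta(y))$ are twice continuously differentiable in $\theta$, including at $\mu=y$. Their second derivatives are bounded by $Ck^2$.

By (S.1), passing from $\theta$ to $\theta'$ changes $R$ to first order by $e_1T+e_2TR+e_3R$, and $T$ by $ae_2$. Expand and take expectations, using the independence of $T$ and $R$ together with $\mathbb ET=0$ and $\mathbb ET^2=a$. The constant terms are $0$ and $m$. The linear terms are

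$$ae_2\,\mathbb Eb(R)+a\,\mathbb E[b'(R)(e_1+e_2R)]=a\mathbf D(e_1,e_2)^\top\qquad\text{and}\qquad e_3\,\mathbb E[Rb'(R)]=e_3c.\qquad∎$$

### S3.3. Proof of Lemma S1.3

The span of $b_1,b_2,\dots$ is dense in $L^2(G)$. Indeed, let $\varphi$ be orthogonal to all $b_l$ and put $t=r/(1+r)$. The image of $t^3\varphi\,dG$ is a finite signed measure on $[0,1]$ with all moments zero, so it vanishes. Since $G(0)=0$, this gives $\varphi=0$.

For $\varphi\in L^2(G)$, the vector $\mathbf V_1^{-1}\mathbb E[b\varphi]$ minimizes $\mathbb E(\varphi-y^\top b)^2+|y|^2/k$ over $y\in\mathbb R^k$. Comparison with a fixed finite linear combination shows that the minimum tends to zero. Hence $b^\top\mathbf V_1^{-1}\mathbb E[b\varphi]\to\varphi$ in $L^2(G)$. If $\mathbb E\varphi=0$, the same holds with $b-m$ and $\mathbf V_2$.

Integration by parts, using $b(0)=0$ and $rg(r)\to0$, gives

$$\mathbf D=\mathbb E[b(R)\psi(R)(1,R)],\qquad c=\mathbb E[\{b(R)-m\}\{R\psi(R)-1\}].$$

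Thus $b^\top\mathbf V_1^{-1}\mathbf D\to\psi(r)(1,r)$ and $(b-m)^\top\mathbf V_2^{-1}c\to r\psi(r)-1$. Taking inner products with the limits gives $\mathbf J^{(k)}\to\mathbf J$ and $J_*^{(k)}\to J_*$. The remaining claims follow from (6). ∎

### S3.4. Proof of Lemma S1.4

Put $\chi(t)=\sqrt{g(\exp(t)-1)}$ for $t\ge0$, and $\chi(t)=\chi(0)$ for $t<0$. This function is continuous, monotone, and locally absolutely continuous where it is positive. It is therefore absolutely continuous. Moreover

$$\int\chi'(t)^2\exp(t)\,dt=\tfrac14\mathbb E[(1+R)^2\psi^2(R)]<\infty.$$

With $t_\theta=\ln(1+r_\theta)$ we have $s_\theta=\sigma^{-1/2}\chi(t_\theta)$. For $\varphi\ge0$,

$$\int\varphi(t_\theta(y))\,dy=\sigma\int_0^\infty\varphi(t)\exp(t)\,dt.$$

The map $\theta\mapsto t_\theta(y)$ is Lipschitz uniformly in $y$, and has bounded second derivatives for $\mu\ne y$. So for $|\theta'-\theta|\le\delta\le\operatorname{diam}\Theta$,

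$$|\chi(t_{\theta'})-\chi(t_\theta)|\le\int_{|s|\le C\delta}|\chi'(t_\theta+s)|\,ds,$$

and

$$\begin{aligned}|\chi(t_{\theta'})-\chi(t_\theta)-\chi'(t_\theta)(\theta'-\theta)^\top\nabla t_\theta|\le{}&\int_{|s|\le C\delta}|\chi'(t_\theta+s)-\chi'(t_\theta)|\,ds\\&+C|\chi'(t_\theta)|\{\delta^2+\delta\,\mathbb I(|y-\mu|\le\delta)\}.\end{aligned}$$

The right sides do not depend on $\theta'$. Translations are locally uniformly bounded and strongly continuous on $L^2(\mathbb R,\exp(t)dt)$. By Minkowski's integral inequality and dominated convergence, the two right sides have $L^2(dy)$-norms $O(\delta)$ and $o(\delta)$, uniformly in $\theta$. The factor $\sigma^{-1/2}$ is smooth, so (i) and (ii) follow.

For (iii), note that $\|F_{\theta'}-F_\theta\|_\infty\le\|s_{\theta'}-s_\theta\|$. Apply Lemma S1.1 if the right side is at most $\epsilon_0$, and use the boundedness of $\Theta$ otherwise. ∎

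### S3.5. Proof of Lemma S1.5

For $U_i\in\mathcal A$ write $L_i=L(U_i)$, $\dot\ell_i=\dot\ell_{\vartheta_n(U_i)}(Y_i)$ and

$$W_i(\zeta)=\frac{s_{\vartheta_n(U_i)+\zeta(U_i)/\sqrt N}}{s_{\vartheta_n(U_i)}}(Y_i)-1=\frac{\zeta(U_i)^\top\dot\ell_i}{2\sqrt N}+\varrho_i(\zeta).$$

Set these quantities to zero for other $i$. Since $P(U_i\in\mathcal A)=O(h)$, Lemma S1.4(ii) gives $\mathbb E\sup_\zeta\varrho_i^2=o(1/n)$.

It follows that $\sum_i(L_i\varrho_i-\mathbb EL_i\varrho_i)=o_P(1)$. For a single sequence this is Chebyshev's inequality. For polynomials, Lemma S1.4(i) bounds the bracketing numbers by $N_{[\,]}(t)\le\{1+C/(t\sqrt n)\}^{3(p+1)}$. The envelope has norm $o(n^{-1/2})$, so the right side of (S.3) tends to zero.

For any two root densities, $\int s's-1=-\frac12\|s'-s\|^2$. With Lemma S1.4(ii) and the continuity of $\mathcal I(\cdot)$ and $f_X$, this gives $2\sum_i\mathbb EL_iW_i=-\frac14\langle L\zeta,\zeta\rangle+o(1)$. Hence

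$$2\sum_iL_iW_i=\Delta_{\vartheta_n}(L\zeta)-\tfrac14\langle L\zeta,\zeta\rangle+o_P(1).$$

Next, $|\dot\ell_i|\le C\{1+(1+R_i)\psi(R_i)\}$, where $R_i=r_{\vartheta_n(U_i)}(Y_i)$ has conditional law $G$. So the $|\dot\ell_i|^2$ are uniformly integrable given the design. The weak law of large numbers and $\sum_i\sup_\zeta\varrho_i^2=o_P(1)$ yield

$$\sum_iL_iW_i^2=\tfrac14\langle L\zeta,\zeta\rangle+o_P(1),\qquad \max_i|W_i|=o_P(1),$$

uniformly in $\zeta$. The expansion now follows from $2\ln(1+W)=2W-W^2+O(|W|^3)$.

By Lindeberg's theorem, $\Delta_{\vartheta_n}(\zeta_n)$ is asymptotically $\mathcal N(0,s^2)$ along every subsequence on which $\langle\zeta_n,\zeta_n\rangle\to s^2$. Le Cam's first lemma, applied to the case $L=1$, gives mutual contiguity. ∎

## S4. Proof of Theorem 3.2

(i) By Chebyshev's inequality, $N^{-1}\sum_iK(U_i)z(U_i)z(U_i)^\top\to f_X(x_0)\mathbf M$ in probability, and $\mathbf M$ is positive definite. Hence, uniformly in $i$,

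$$h^vw_{iv}=\frac{K_{v,p}(U_i)+o_P(1)K(U_i)}{Nf_X(x_0)},$$

where the remainder depends only on the design. The vector of these weights has $\ell^1$-norm $O_P(1)$ and $\ell^2$-norm $O_P(N^{-1/2})$. The weights $w_{iv}$ reproduce the $v$th derivative of polynomials of degree $p$, so Taylor's theorem gives (9).

Since $h\to0$, we have $n^{-1/2}=o(N^{-1/2})$, and Theorem 3.1 lets us replace $\widehat\xi_i$ by $\xi_i$. The variables $\xi_i-\theta(X_i)$ are conditionally centred with bounded variances, and $\mathcal I(\theta(X_i))\to\mathcal I$ uniformly for $U_i\in\mathcal A$. Therefore

$$\sqrt{nh^{2v+1}}\,\{\widehat\theta^{(v)}(x_0)-\theta^{(v)}(x_0)-\mathrm{Bias}_v\}
=\frac{\mathcal I^{-1}}{f_X(x_0)\sqrt N}\sum_iK_{v,p}(U_i)\dot\ell_{\theta(X_i)}(Y_i)+o_P(1).\tag{S.11}$$

Lindeberg's condition holds by the uniform integrability noted in Section S3.5. This proves (i).

(ii) Let $\tau_n$ be the vector with blocks $h^v\theta^{(v)}(x_0)/v!$. Put $\vartheta^\circ=\vartheta_{\tau_n}$, the Taylor polynomial, and $\vartheta^\bullet(u)=\theta(x_0+hu)$. The true law is $\mathsf P[\vartheta^\bullet]$. For large $n$, a ball of fixed radius around $\tau_n$ satisfies the constraint in (4). We first work under $\mathsf P[\vartheta^\circ]$.

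*Rate.* Let $W_i(\tau)=(s_{\vartheta_\tau(U_i)}/s_{\vartheta^\circ(U_i)})(Y_i)-1$ and $\Lambda(\tau)=\sum_iK(U_i)W_i(\tau)$. Since $\ln(1+W)\le W$ and $\widehat\tau$ maximizes (4), we have $\Lambda(\widehat\tau)\ge0$. By Lemma S1.4(iii) and the positive definiteness of $\mathbf M$, all admissible $\tau$ satisfy

$$\mathbb E\Lambda(\tau)=-\frac n2\,\mathbb E\big[K(U_1)\|s_{\vartheta_\tau(U_1)}-s_{\vartheta^\circ(U_1)}\|^2\big]\le-N|\tau-\tau_n|^2/C.$$

By Lemma S1.4(i), the summands with $|\tau-\tau_n|\le\delta$ have an envelope of norm at most $C\sqrt h\,\delta$, and $N_{[\,]}(t)\le(1+C\sqrt h\,\delta/t)^{3(p+1)}$. So (S.3) gives

$$\mathbb E\sup_{|\tau-\tau_n|\le\delta}|\Lambda(\tau)-\mathbb E\Lambda(\tau)|\le C\sqrt N\delta .$$

By Markov's inequality, $P(2^l<\sqrt N|\widehat\tau-\tau_n|\le2^{l+1})\le C2^{-l}$. Summing over large $l$ shows that $\widehat t=\sqrt N(\widehat\tau-\tau_n)=O_P(1)$.

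*Linearization.* By Lemma S1.5 with $L=K$, criterion (4) at $\tau_n+t/\sqrt N$, minus its value at $\tau_n$, equals

$$\Delta_{\vartheta^\circ}(K\vartheta_t)-\tfrac12f_X(x_0)\,t^\top(\mathbf M\otimes\mathcal I)\,t+o_P(1),$$

uniformly on compact sets. The leading quadratic has a fixed negative definite Hessian, and its maximizer is $O_P(1)$. Hence $\widehat t$ is within $o_P(1)$ of this maximizer. For $y\in\mathbb R^3$ and $\zeta=K_{v,p}\,\mathcal I^{-1}y/f_X(x_0)$, this reads

$$v!\,y^\top\widehat t_v=\Delta_{\vartheta^\circ}(\zeta)+o_P(1).\tag{S.12}$$

*Passage to the true law.* The functions

$$\zeta_n(u)=\sqrt N\{\vartheta^\bullet(u)-\vartheta^\circ(u)\}=\sqrt{nh^{2p+3}}\,\Big\{\frac{\theta^{(p+1)}(x_0)}{(p+1)!}u^{p+1}+o(1)\Big\}$$

are uniformly bounded. By Lemma S1.5, the laws $\mathsf P[\vartheta^\circ]$ and $\mathsf P[\vartheta^\bullet]$ are mutually contiguous. So (S.12) holds under the true law.

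Now expand the log-likelihood ratio of $\mathsf P[\vartheta^\bullet+\zeta/\sqrt N]$ to $\mathsf P[\vartheta^\bullet]$ in two ways. Lemma S1.5 at $\vartheta^\bullet$ gives $\Delta_{\vartheta^\bullet}(\zeta)-\frac12\langle\zeta,\zeta\rangle+o_P(1)$. The same lemma at $\vartheta^\circ$, applied to $\zeta_n+\zeta$ and to $\zeta_n$, gives after subtraction

$$\Delta_{\vartheta^\circ}(\zeta)-\langle\zeta,\zeta_n\rangle-\tfrac12\langle\zeta,\zeta\rangle+o_P(1).$$

Hence $\Delta_{\vartheta^\circ}(\zeta)=\Delta_{\vartheta^\bullet}(\zeta)+\langle\zeta,\zeta_n\rangle+o_P(1)$. By (9),

$$\langle\zeta,\zeta_n\rangle=y^\top\!\int K_{v,p}\,\zeta_n\,du=\sqrt{nh^{2v+1}}\,y^\top\mathrm{Bias}_v+o_P(1).$$

Inserting this in (S.12) shows that $\widehat\theta^{(v)}_{\rm ML}(x_0)$ also satisfies (S.11). ∎

## S5. Proof of Theorem 3.3

For $\beta\in[\varepsilon,1-\varepsilon]$ and any $\alpha$, the arguments of $G^{-1}$ in (2) lie in $[0,1-\varepsilon]$. Since $\widehat\theta(x_0)$ is consistent, Theorem 3.1 gives

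$$\sup_{\varepsilon\le\beta\le1-\varepsilon}|\widehat q_\beta(x_0)-Q_\beta(\widehat\theta(x_0))|=O_P(n^{-1/2})=o_P(N^{-1/2}).$$

The density $f_\theta$ is positive wherever $0<F_\theta<1$. By (S.2) and the implicit function theorem, $Q_\beta(\theta)$ is continuously differentiable in $(\beta,\theta)$, with

$$\nabla Q_\beta=-\frac{\nabla F_\theta}{f_\theta}(Q_\beta)=\phi\,\mathbf B(\theta)\big(1,\ \omega_\beta,\ C_\alpha(\beta)\big)^\top.$$

By the mean value theorem, the process in the theorem equals

$$\nabla Q_\beta^\top\sqrt N\{\widehat\theta(x_0)-\theta(x_0)-\mathrm{Bias}_0\}+o_P(1),$$

uniformly in $\beta$. It therefore converges weakly to $\nabla Q_\beta^\top Z_0$. By (3),

$$\nabla Q_\beta^\top\mathcal I^{-1}\nabla Q_{\beta'}=\phi^2\Big\{\frac{J_2-J_1(\omega_\beta+\omega_{\beta'})+J_0\omega_\beta\omega_{\beta'}}{a\det\mathbf J}+\frac{C_\alpha(\beta)C_\alpha(\beta')}{J_*}\Big\}=\Sigma(\beta,\beta').$$

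The mean value theorem also gives the expansion of $\mathrm{Bias}(\beta)$ and, with Theorem 3.2(ii), the assertion on $Q_\beta(\widehat\theta_{\rm ML}(x_0))$.

Finally, Lemma S1.4(ii) implies $\nabla F_\theta(y)=\mathbb E[\mathbb I(Y\le y)\dot\ell_\theta(Y)]$. So $\nabla F_\theta(y)^\top\mathcal I^{-1}\nabla F_\theta(y)$ is the variance of the projection of $\mathbb I(Y\le y)$ on the span of the scores. At $y=q_\beta(x_0)$ it is at most $\beta(1-\beta)$, which is (11). ∎

## S6. Proof of Theorem 3.4

Let $\zeta^*=K_{0,p}\,\mathcal I^{-1}\nabla Q_\beta/f_X(x_0)$. Then

$$\langle\zeta^*,\zeta\rangle=\nabla Q_\beta^\top\!\int K_{0,p}\,\zeta\,du,\qquad \langle\zeta^*,\zeta^*\rangle=\frac{\Sigma(\beta,\beta)}{f_X(x_0)}\int K_{0,p}^2\,du.$$

By (9), (S.11) and Section S5, $\sqrt N\{\widehat q_\beta(x_0)-q_\beta(x_0)\}$ equals $\Delta_{\vartheta^\bullet}(\zeta^*)$ plus a constant plus $o_P(1)$ under $P_{n,0}$. By Lemma S1.5, the family $P_{n,\zeta}$ is locally asymptotically normal with inner product $\langle\cdot,\cdot\rangle$. Le Cam's third lemma shows that the limit law shifts by $\langle\zeta^*,\zeta\rangle$ under $P_{n,\zeta}$. This is the claimed regularity.

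We now use the convolution theorem [20, Theorem 3.11.2]. Consider a locally asymptotically normal family indexed by a linear subspace of a Hilbert space, and a real parameter whose rescaled local shift is $\langle\zeta^*,\zeta\rangle$, with $\zeta^*$ in the closure of that subspace. The theorem states that the limit law of every regular estimator has $\mathcal N(0,\langle\zeta^*,\zeta^*\rangle)$ as a convolution factor. It applies to the parameter $q_\beta(x_0)+N^{-1/2}\langle\zeta^*,\zeta\rangle$, because the admissible $\zeta$ are dense in $L^2(\mathcal A;\mathbb R^3)$. ∎

## S7. Proof of Theorem 4.1

Write $(y_1,y_2,y_3)^\top=\mathrm{diag}(a\mathbf J,J_*)^{-1}S$. By (5),

$$\xi-\theta=\big(\phi y_1,\ y_3+(2\alpha-1)y_2,\ -y_2\big)^\top.\tag{S.13}$$

(i) Theorem 3.1 with $w_i=1/n$ gives $\bar\theta_3=n^{-1}\sum_i\xi_{i3}+o_P(n^{-1/2})$. The $\xi_{i3}$ are i.i.d. with mean $\theta_3$ and variance $J_0/(a\det\mathbf J)$. The limit follows from the central limit theorem and $d\alpha/d\theta_3=a$.

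In the submodel the score is $\mathbf B_0S$, where $\mathbf B_0$ is $\mathbf B$ with $\phi=1$. The $(3,3)$ entry of the inverse information matrix is therefore $\mathrm{Var}(y_2)=J_0/(a\det\mathbf J)$, as required.

(ii) Since $\theta_3$ is constant, $\mathrm{Bias}_{v,3}=0$. Also $\bar\theta_3-\theta_3=o_P(N^{-1/2})$ by (i). So $\sqrt{nh^{2v+1}}\,d_v$ converges to the third component $Z_{v,3}$ of $Z_v$, jointly with the limits in Theorem 3.2(i). The coefficients of $d_v$ are consistent by Theorems 3.1 and 3.2. By Slutsky's lemma, the limit in (ii) is

$$\big(Z_{v,1}-\phi J_1Z_{v,3}/J_0,\ \ Z_{v,2}-(1-2\alpha)Z_{v,3}\big).$$

The same linear map sends (S.13), whose covariance is $\mathcal I^{-1}$, to

$$\big(\phi(J_0y_1+J_1y_2)/J_0,\ y_3\big)=\big(\phi S_1/(aJ_0),\ S_3/J_*\big).$$

This vector has covariance $\mathrm{diag}(\phi^2/(aJ_0),1/J_*)$, which proves the first claim.

For $\check q_\beta(x_0)$, repeat Section S5. The error of $\bar\theta_3$ is negligible, and the gradient of $Q_\beta$ in $(\theta_1,\theta_2)$ is $(1,\phi C_\alpha(\beta))^\top$. The covariance factor is therefore $\Sigma_0$. ∎
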